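# Imset Scores: A Worst-Case Quadratic Gap in Local Sample Cost for Binary Ancestral Graph Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a directed maximal ancestral graph (MAG) must in general be maximized numerically. Andrews replaced it with a closed-form score: a linear combination of marginal log-likelihoods whose coefficients form an imset. The imset carries an adjustment term, which makes the score consistent and can be chosen in many ways. We determine how much efficiency the best choice can lose.

We consider binary variables and local alternatives to the uniform distribution. If a graph on $n$ vertices imposes $d$ constraints, the likelihood ratio test has sample cost $O(\sqrt d)$. For every $\varepsilon>0$ we construct arbitrarily large directed MAGs, with $d$ exponential in $n$, on which every imset consistent for binary data has sample cost at least $d^{1-\varepsilon}$. This holds for arbitrary real coefficients and arbitrary penalties. Conversely, every directed MAG has a consistent imset of cost at most $10n^2d$, so the exponent is exact. We also give a Gaussian example in which consistent structural imsets, fitted without constraints and given the BIC penalty, need doubly exponentially many observations.

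## 1.0 Introduction

Learning causal structure in the presence of latent confounding requires the comparison of many ancestral graph Markov models. Fitting each one by maximum likelihood is expensive, and several recent scores avoid the fit by combining marginal entropies. These scores are usually justified by consistency. Consistency does not say how much data a score needs, and that is the question we study.

### 1.1 Motivation

Andrews [1] characterizes the Markov model of a directed MAG by a single equation. The equation assigns a positive weight to each non-*m*-connecting set of vertices. Without an adjustment term all the weights equal one. The adjustment raises some of them so that the resulting measure of misfit is non-negative and vanishes only on the model.

Unequal weights have a statistical price. For example, the independence of three variables can be measured by $I(a;b)+I(c;ab)$, where $I$ denotes mutual information. Adding $100\,I(a;b)$ preserves consistency, but the sampling noise of one pair then hides weak dependence elsewhere. Here the extra term can simply be removed. We show that for some graphs a far larger imbalance is forced by consistency alone.

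We measure the price by the *sample cost*, which is proportional to the number of observations needed to detect every small departure from the model at the uniform distribution. Theorem 4.4.1 gives the following bounds for binary data, where $d$ is the number of non-*m*-connecting sets.

| Statistic | Graphs | Sample cost |
|---|---|---|
| likelihood ratio | all directed MAGs | at most $20\sqrt d$ |
| a suitable consistent imset | all directed MAGs | at most $10n^2d$ |
| every consistent imset | an infinite family with $d\ge 2^{\gamma(\varepsilon) n}$ | at least $d^{1-\varepsilon}$ |

In the worst case, the closed form therefore squares the sample cost, up to factors $d^{o(1)}$. No choice of adjustment term or penalty avoids this, even if the imset is designed for binary data only.

### 1.2 Outline

Section 2 reviews background and related work. Section 3 expresses the sample cost of an imset through its weights. Section 4 proves the lower and upper bounds. Section 5 works out a simpler example that includes Gaussian data, and Section 6 discusses the scope of the results.

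## 2.0 Background and Related Work

Throughout, $V$ is a set of $n\ge2$ variables, $N$ is the sample size, and juxtaposition of sets denotes union. We write $[A,B]=\{S: A\subseteq S\subseteq B\}$. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Ancestral Graphs

Every acyclic directed mixed graph (ADMG) is Markov equivalent to a directed MAG on the same vertices [15]. Our results depend only on the independence model $\mathcal I(\mathcal G)$, so we may work with ADMGs.

A set is *ancestral* if it contains its own ancestors. A *district* is a connected component under the bi-directed edges. Two vertices are *collider-connected* if they are joined by a path whose non-endpoints are all colliders. Equivalently, both lie in $K\cup\mathrm{pa}(K)$ for some district $K$.

**Definition** (*m-connecting set* [1, 8]). A non-empty set $S$ is *non-m-connecting* if $S\in[ab,abC]$ for some *m*-separation $\langle a,b\mid C\rangle$ of $\mathcal G$. Otherwise it is *m-connecting*. We write $\mathcal N(\mathcal G)$ for the non-*m*-connecting sets and $d=|\mathcal N(\mathcal G)|$, and we assume $d\geq1$.

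We use the augmentation criterion for *m*-separation in the following form.

**Proposition 2.1.1** ([14]). *If $T$ is ancestral and $a,b\in T$ are not collider-connected in $\mathcal G_T$, then $T\setminus ab$ m-separates $a$ and $b$. A set $S$ belongs to $\mathcal N(\mathcal G)$ if and only if two of its members are not collider-connected in $\mathcal G_{\mathrm{an}(S)}$.*

**Proposition 2.1.2** ([5, 8]). *The positive binary measures that are Markov for $\mathcal G$ form a smooth manifold whose dimension is the number of m-connecting sets.*

### 2.2 Imsets

**Definition** (*weights*). The *weights* of a function $u:\mathcal P(V)\to\mathbb R$ are
$$w(S)=\sum_{T\supseteq S}u(T).$$
We call $u$ an *imset* if $w(S)=0$ whenever $|S|\le1$. Unlike Studený [16], we allow real values.

The multiinformation of a measure $P$ is $m_P(T)=\sum_{a\in T}H(P_a)-H(P_T)$, where $H$ denotes entropy. We write $u^\top m_P=\sum_Tu(T)m_P(T)$.

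The elementary imset $u_{\langle a,b|C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC}$ has weight one on $[ab,abC]$ and zero elsewhere. Its product with $m_P$ is $I(a;b\mid C)$. An imset is *structural* if it is integer-valued and is a non-negative combination of elementary imsets. The imset constructed in [1] is structural, and its adjustment term has coefficients $w(S)-1$ for $S\in\mathcal N(\mathcal G)$.

### 2.3 Inequalities for Polynomials

**Proposition 2.3.1** (Chebyshev). *A real polynomial $q$ of degree $j\ge1$ with leading coefficient $\lambda$ satisfies $\max_{[0,1]}|q|\ge 2|\lambda|4^{-j}$.*

**Proposition 2.3.2** (Theorem 8 [4]). *There is an absolute constant $C_0$ such that every non-constant polynomial $q$ of degree at most two in independent standard Gaussians satisfies*
$$\Pr(|q|\le t)\le C_0\sqrt{t/\mathrm{sd}(q)}\qquad\text{for all }t>0.$$

### 2.4 Relation to Other Work

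Andrews et al. [2] extend the factorization and score of [1] to ADMGs. Hu and Evans [9] study the unadjusted imset. They show that it represents many MAGs, but that it can miss independences or fail to be structural. They also construct an imset that represents any directed MAG, and they prove the consistency of its score [10]. Lagrange and Isambert [11] base a score on the unadjusted expansion.

The counterexamples in [9] are the closest earlier results. They concern one particular imset, whereas our lower bound concerns the power of every consistent imset, structural or not. We know of no earlier bound of this kind.

Three ideas below come from other areas. Averaging an inclusion–exclusion formula and applying Chebyshev polynomials follows Linial and Nisan [12]. The test measures in Lemma 4.1.1 are the simplest secret sharing schemes of Benaloh and Leichter [3]. Recovering a separation from one of its sides is standard in the counting of minimal separators [7].

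## 3.0 Scoring Criterion and Sample Cost

In Sections 3 and 4 the random variables $\xi_a$ take values in $\{-1,1\}$. Every measure then has the form
$$P_\theta(\xi)=2^{-n}\Big(1+\sum_{S\neq\varnothing}\theta_S\prod_{a\in S}\xi_a\Big),$$
and $P_0$ is uniform. Let $\mathrm{KL}_T$ denote the relative entropy between marginals on $T$. Every imset satisfies $u^\top m_P=\sum_Tu(T)\,\mathrm{KL}_T(P\|P_0)$. Taylor expansion at zero gives
$$2\,\mathrm{KL}_T(P_\theta\|P_{\theta'})=\sum_{\varnothing\ne S\subseteq T}(\theta_S-\theta'_S)^2+O(\|\theta\|^3+\|\theta'\|^3),\tag{1}$$
$$2\,u^\top m_{P_\theta}=\sum_{S\neq\varnothing}w(S)\theta_S^2+O(\|\theta\|^3).\tag{2}$$

### 3.1 Imset Scores

**Definition** (*imset deviance*). An *anchor* for $\mathcal G$ is a DAG $\mathcal G'$ with $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$. Let $\hat P$ be the empirical measure of $\xi^1,\dots,\xi^N$, and let $\tilde P$ be the maximum likelihood estimate under the anchor. The approximate log-likelihood and the *deviance* of an imset $u$ are
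$$\hat\ell=\sum_{i=1}^N\Big[\log\tilde P(\xi^i)-\sum_Tu(T)\log\tilde P_T(\xi^i)\Big],\qquad D_N=2\Big[\sum_{i=1}^N\log\hat P(\xi^i)-\hat\ell\Big].$$

The score in [1] uses the dominating DAG as its anchor. The score in [10] corresponds to the complete anchor, for which $D_N=2N\,u^\top m_{\hat P}$. Once a penalty is added, the score prefers the complete graph to $\mathcal G$ when $D_N$ exceeds a threshold $c_N$. The Bayesian information criterion (BIC) penalty gives $c_N=d\log N$. We allow any deterministic thresholds.

**Definition** (*consistent imset*). An imset $u$ is *consistent* for $\mathcal G$ if $u^\top m_P\ge0$ for every positive binary $P$, with equality exactly when $P$ is Markov for $\mathcal G$.

The imset of [1] is consistent by Theorem 4.3.1 of that work. With the complete anchor, the condition is exactly what model selection requires.

**Proposition 3.1.1.** *With the complete anchor, the following are equivalent:*

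*i. $u$ is consistent for $\mathcal G$;*

*ii. for some thresholds, $\Pr(D_N>c_N)$ tends to zero under every positive binary Markov measure and to one under every other positive binary measure.*

*Proof.* Let $F(P)=u^\top m_P$. Then $D_N/2N\to F(P)$ in probability. Moreover, $D_N=O_p(1)$ at any positive $P$ where $F$ attains a minimum value of zero.

(*i* ⇒ *ii*): Take $c_N=\log N$.

(*i* ⇐ *ii*): If $P$ is Markov and $Q$ is not, then $F(P)\le\liminf c_N/2N\le F(Q)$. Non-Markov measures are dense, and $P_0$ is Markov with $F(P_0)=0$. Hence $F\ge0$ everywhere and $F=0$ on the model. Since $u\neq0$, (2) shows that the limit law of $D_N$ under $P_0$ is unbounded above, so $c_N\to\infty$. At a non-Markov zero of $F$ we would then have $\Pr(D_N>c_N)\to0$, a contradiction. ∎

**Lemma 3.1.1.** *A positive measure whose only non-zero coordinate is $\theta_S$ is Markov if and only if $S$ is m-connecting. The weights of a consistent imset are positive on $\mathcal N(\mathcal G)$ and zero elsewhere.*

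*Proof.* For such a measure, $\mathrm{KL}_T(P\|P_0)$ is a positive constant if $S\subseteq T$ and is zero otherwise. Thus $u^\top m_P$ is a positive multiple of $w(S)$ for every imset $u$. In particular, $P$ violates $\langle a,b\mid C\rangle$ exactly when $S\in[ab,abC]$. Elementary statements determine the global Markov property, so both claims follow. ∎

### 3.2 Asymptotic Behavior

By Proposition 2.1.2 and Lemma 3.1.1, the tangent space of the model at $P_0$ is spanned by the *m*-connecting coordinates. The coordinates in $\mathcal N(\mathcal G)$ therefore describe departures from the model. For $h\in\mathbb R^{\mathcal N(\mathcal G)}$, let $\Pr_h$ refer to $N$ independent observations from $P_{h/\sqrt N}$, with the other coordinates set to zero.

**Definition** (*sample cost*). The *sample cost* of a sequence of statistics $D_N$ is the infimum of those $\kappa$ for which some thresholds satisfy
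$$\limsup_{N\to\infty}\Pr\nolimits_0(D_N>c_N)\le\tfrac13,\qquad \liminf_{N\to\infty}\Pr\nolimits_h(D_N>c_N)\ge\tfrac23\quad\text{whenever }\|h\|^2\ge\kappa .$$

The relative entropy from $P_{h/\sqrt N}$ to the model is asymptotic to $\|h\|^2/2N$. A cost of $\kappa$ thus means that about $\kappa/2\delta$ observations are needed to detect all departures of a small size $\delta$. Ratios of costs are a worst-case form of Pitman efficiency.

For a positive vector $v$ indexed by $\mathcal N(\mathcal G)$ and independent standard Gaussians $Z_S$, define
$$Q_h=\sum_{S\in\mathcal N(\mathcal G)}v(S)(Z_S+h_S)^2 .$$

**Lemma 3.2.1.** *Under $\Pr_h$, the deviance of a consistent imset with anchor $\mathcal G'$ converges in law to $Q_h$, where $v=1$ on $\mathcal N(\mathcal G')$ and $v=w$ on $\mathcal N(\mathcal G)\setminus\mathcal N(\mathcal G')$. The likelihood ratio statistic converges in law to $Q_h$ with $v\equiv1$.*

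*Proof.* Let $\hat\theta$ and $\tilde\theta$ be the coordinates of $\hat P$ and $\tilde P$. By the central limit theorem, $\sqrt N\hat\theta$ converges in law to $Z+h$.

The Fisher information at $P_0$ is the identity. Up to $o_p(N^{-1/2})$, the estimate $\tilde\theta$ is therefore the orthogonal projection of $\hat\theta$ onto the tangent space of the anchor's model. This projection sets the coordinates in $\mathcal N(\mathcal G')$ to zero. The first claim follows by substituting (1) and (2) into the identity
$$\frac{D_N}{2N}=\mathrm{KL}_V(\hat P\|\tilde P)+u^\top m_{\hat P}-\sum_Tu(T)\,\mathrm{KL}_T(\hat P\|\tilde P).$$
The likelihood ratio statistic converges to the squared distance from $Z+h$ to the tangent space of the model [17, Theorem 16.7]. ∎

**Lemma 3.2.2.** *There is an absolute constant $c_0>0$ such that any statistics converging in law to $Q_h$ under every $\Pr_h$ have sample cost $\kappa$ with*
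$$c_0\frac{\|v\|}{\min v}-1\le\kappa\le20\frac{\|v\|}{\min v}.$$

*Proof.* Rescale so that $\min v=1$.

For the upper bound, use the threshold $c=\sum_Sv(S)+\sqrt6\|v\|$. Since $\mathrm{Var}\,Q_0=2\|v\|^2$, Chebyshev's inequality gives $\Pr(Q_0>c)\le1/3$. Suppose $\|h\|^2\ge20\|v\|$, and put $\mu=\sum_Sv(S)h_S^2\ge20\|v\|$. Then
$$\mathbb EQ_h-c\ge0.87\mu,\qquad \mathrm{Var}\,Q_h\le2\|v\|^2+4\|v\|\mu\le0.205\mu^2 .$$
Hence $\Pr(Q_h\le c)<1/3$.

For the lower bound, take $c_0\le1$, so that we may assume $d\ge2$. Choose $S_0$ with $v(S_0)=1$ and let $h$ be supported on $S_0$. Write $Q_h=(Z_{S_0}+h_{S_0})^2+R$. The two terms are independent, and $\mathrm{Var}\,R=2(\|v\|^2-1)\ge\|v\|^2$.

Suppose some thresholds satisfy both conditions in the definition of sample cost for this $h$. Pass to a subsequence on which they converge to $c\in[-\infty,\infty]$. The limit laws are continuous, so $\Pr(Q_h>c)-\Pr(Q_0>c)\geq1/3$, and $c$ is finite. Since $Q_0\ge R$, conditioning on $Z_{S_0}$ and applying Proposition 2.3.2 gives
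$$\frac13\le\Pr\big(|R-c|\le(Z_{S_0}+h_{S_0})^2\big)\le C_0\sqrt{\frac{1+\|h\|^2}{\|v\|}} .$$
Thus $\|h\|^2\ge\|v\|/(9C_0^2)-1$. ∎

Accordingly, it remains to determine how small $\|v\|/\min v$ can be for a consistent imset.

## 4.0 The Quadratic Gap

The lower bound has two steps. We first show that weight on large sets forces weight onto pairs. We then construct graphs in which the large sets concerned number $d^{1-o(1)}$, while the pairs number $d^{o(1)}$.

### 4.1 Consistency Implies Heavy Pairs

**Lemma 4.1.1.** *Let $u$ be an imset with $u^\top m_P\ge0$ for all positive binary $P$. Let $U\subseteq V$, $a\in V\setminus U$, and $k\ge2$. Suppose that for all $S\subseteq U$:*

*i. $w(S)=0$;*

*ii. $w(aS)=0$ if $|S|>k$.*

*Then the sums $W_s=\sum_{S\subseteq U,\,|S|=s}w(aS)$ satisfy $W_1\ge4^{2-k}W_k$.*

*Proof.* By continuity, $u^\top m_P\ge0$ for all binary $P$. If the variables outside $aU$ are independent of each other and of the rest, then
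$$m_P(T)=m_P(T\cap U)+\mathbf 1[a\in T]\,I(a;T\cap U).$$
The first term is a linear combination of the functions $\mathbf 1[S\subseteq T]$ with $S\subseteq U$. By (*i*), it contributes nothing to $u^\top m_P$.

We use two families of measures. In both, every variable not otherwise specified is an independent fair sign.

First, for $B\subseteq U$, set $\xi_b=\xi_a$ for all $b\in B$. Then
$$\frac{I(a;T\cap U)}{\log 2}=\mathbf 1[T\cap B\ne\varnothing]=\sum_{\varnothing\ne S\subseteq B}(-1)^{|S|-1}\mathbf 1[S\subseteq T].$$
Therefore
$$\sum_{\varnothing\ne S\subseteq B}(-1)^{|S|-1}w(aS)\ge0.\tag{3}$$

Second, for $y\in U$ and $B\subseteq U\setminus y$, set $\xi_b=\xi_a\xi_y$ for all $b\in B$. Now $I(a;T\cap U)=\mathbf 1[y\in T]\,\mathbf 1[T\cap B\ne\varnothing]\log2$. Therefore
$$\sum_{\varnothing\ne S\subseteq B}(-1)^{|S|-1}w(ayS)\ge0.\tag{4}$$

Let $B$ contain each eligible vertex independently with probability $p$, and define
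$$g(p)=\sum_{s=1}^k(-1)^{s-1}W_sp^s .$$
By (*ii*), the expectation of (3) states that $g(p)\ge0$. The expectation of (4), summed over $y$, states that
$$0\le\sum_{s=2}^k(-1)^{s}sW_sp^{s-1}=W_1-g'(p).$$
Since $g(0)=0$, we obtain $0\le g(p)\le W_1p$ on $[0,1]$. The polynomial $g(p)/p-W_1/2$ is thus at most $W_1/2$ in absolute value on that interval. It has degree at most $k-1$, and its coefficient of $p^{k-1}$ is $\pm W_k$. Proposition 2.3.1 gives $W_1/2\ge2W_k4^{1-k}$. ∎

### 4.2 Forest Graphs

We need many vertices of which a non-*m*-connecting set can contain at most one. We must also avoid creating too many other non-*m*-connecting sets. Directed edges achieve this by splitting one large choice into a sequence of small ones.

**Definition** (*forest graph*). Let $r,k\ge2$. Take $k$ complete $r$-ary rooted trees of depth $r$, each with $L=r^r$ leaves. The ADMG $\mathcal F_{r,k}$ has a vertex $a$ and two vertices $x_t,y_t$ for every non-root node $t$. Let $X$ consist of $a$ and all the $x_t$, and let $Y$ consist of all the $y_t$. The edges are:

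*i.* all bi-directed edges within $X$ and within $Y$;

*ii.* $x_s\leftrightarrow y_t$ whenever $s$ and $t$ are distinct children of the same node;

*iii.* $x_t\to y_t$ for every non-root node $t$;

*iv.* $y_s\to x_t$ whenever $t$ is a child of the non-root node $s$.

Let $U=\{y_t: t\text{ is a leaf}\}$. Call a set $S$ *clean* if $\mathrm{an}(S)$ does not contain both endpoints of any edge of type (*ii*).

**Lemma 4.2.1.** *The graph $\mathcal F_{r,k}$ has the following properties:*

*i. every non-m-connecting set is clean, and a clean set contains at most one member of $U$ from each tree;*

*ii. every non-empty subset of $U$ is m-connecting;*

*iii. if $S\subseteq U$ is non-empty and has at most one member from each tree, then $aS$ is non-m-connecting;*

*iv. $n\le4kL$ and $L^k\le d\le(4\cdot8^rL)^k$.*

*Proof.* (*i*): If $S$ is not clean, then $\mathrm{an}(S)$ is a single district, so $S$ is *m*-connecting by Proposition 2.1.1.

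Suppose $S$ is clean, put $A=\mathrm{an}(S)$, and consider one tree. If $y_t\in A$, then $x_s,y_s\in A$ for every non-root node $s$ on the path from the root to $t$. Two siblings $s,t$ cannot have $y_s,y_t\in A$, since $A$ would then contain the edge $x_s\leftrightarrow y_t$. The nodes $t$ with $y_t\in A$ therefore form, together with the root, a single descending path. This path contains at most one leaf.

(*ii*): The members of $U$ are pairwise adjacent.

(*iii*): The set $\mathrm{an}(aS)$ consists of $a$ and the vertices along at most one path in each tree. Its districts are its intersections with $X$ and with $Y$. Neither $a$ nor any $y\in S$ has a child, so they are not collider-connected in this set.

(*iv*): Each tree has at most $2(L-1)$ non-root nodes, which bounds $n$. Part (*iii*) gives $d\ge L^k$.

For the upper bound, return to the path in (*i*), and let $j$ be its length. If $x_t\in A$, then the parent of $t$ is on the path. By cleanliness, $t$ is either on the path or a child of its last node. Given the path, $S$ is thus confined to at most $2j+r$ vertices of this tree. The number of possible intersections of a clean set with one tree is at most
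$$\sum_{j=0}^r r^j2^{2j+r}\le2\cdot8^rL.$$
Including the choice of $a$ gives $d\le2(2\cdot8^rL)^k$. ∎

**Lemma 4.2.2.** *For every consistent imset and every anchor of $\mathcal F_{r,k}$, the vector $v$ of Lemma 3.2.1 satisfies*
$$\frac{\|v\|}{\min v}\ge\frac{(L/6)^k}{\sqrt{kL}} .$$

*Proof.* Fix a topological order of the anchor $\mathcal G'$. Suppose $y\in U$ is not adjacent to $a$ in $\mathcal G'$, and let $T_y$ be the initial segment ending at the later of $a$ and $y$. Then $T_y\setminus ay$ separates $a$ and $y$ in $\mathcal G'$, and hence in $\mathcal F_{r,k}$. Thus $T_y$ is clean. These segments are nested, so by Lemma 4.2.1(*i*) each tree has at most one such $y$.

Choose $U'\subseteq U$ with $L-1$ members from each tree, all adjacent to $a$ in $\mathcal G'$. Two members of $U$ cannot be separated in $\mathcal F_{r,k}$, so they are also adjacent in $\mathcal G'$. No subset of $aU'$ therefore belongs to $\mathcal N(\mathcal G')$, and $v=w$ on the non-*m*-connecting subsets of $aU'$.

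By Lemmas 3.1.1 and 4.2.1, Lemma 4.1.1 applies to $U'$. The sum $W_k$ contains $(L-1)^k$ entries of $v$, while $W_1$ consists of fewer than $kL$ entries. By the Cauchy–Schwarz inequality,
$$\sqrt{kL}\,\|v\|\ge W_1\ge4^{2-k}W_k\ge4^{2-k}(L-1)^k\min v .$$
Finally, $(L-1)/4\ge L/6$ because $L\ge4$. ∎

### 4.3 An Imset of Nearly Linear Cost

Let $\mathcal G$ be any ADMG. For distinct vertices $a$ and $b$, let $\mathsf T_{ab}$ be the family of maximal ancestral sets $T\supseteq ab$ such that $a$ and $b$ are not collider-connected in $\mathcal G_T$.

**Lemma 4.3.1.** *For all distinct $a,b\in V$,*
$$\sum_{T\in\mathsf T_{ab}}2^{(|T|-2)/2}\le d.$$

*Proof.* Let $K_a(T)$ be the union of the districts of $\mathcal G_T$ that contain $a$ or a child of $a$. The vertices $a$ and $b$ are collider-connected in $\mathcal G_T$ exactly when $K_a(T)$ meets $K_b(T)$.

We claim that $K=K_a(T)$ determines $T\in\mathsf T_{ab}$. Let $B$ consist of the vertices outside $K$ that are children of $a$ or are joined to $K$ by a bi-directed edge. Let $T^*$ be the complement of $B$ and its descendants. The set $T^*$ is ancestral, and it contains $T$ because $T$ is ancestral and avoids $B$. By construction $K_a(T^*)=K$. Since $K$ contains neither $b$ nor a child of $b$, the two vertices are not collider-connected in $\mathcal G_{T^*}$. Maximality gives $T=T^*$.

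Every $S\in[bK,T]$ is non-*m*-connecting and satisfies $K_a(\mathrm{an}(S))=K$. By the claim, these intervals are disjoint for distinct $T$. Together with the same argument for $b$, this gives
$$\sum_{T\in\mathsf T_{ab}}2^{|T|-|K_a(T)|-1}\le d,\qquad \sum_{T\in\mathsf T_{ab}}2^{|T|-|K_b(T)|-1}\le d .$$
Since $|K_a(T)|+|K_b(T)|\le|T|$, the geometric mean of the two terms for $T$ is at least $2^{(|T|-2)/2}$. Averaging the two inequalities proves the lemma. ∎

**Lemma 4.3.2.** *Every ADMG has a consistent structural imset with $\|w\|/\min_{\mathcal N(\mathcal G)}w\le n^2d/2$.*

*Proof.* Let $M=n^22^n$ and define
$$u=M\sum_{\{a,b\}}\ \sum_{T\in\mathsf T_{ab}}u_{\langle a,b|T\setminus ab\rangle}+\sum_{\langle a,b|C\rangle\in\mathcal I(\mathcal G)}u_{\langle a,b|C\rangle}.$$
Every term is an *m*-separation, and every elementary *m*-separation occurs. Hence $u$ is consistent.

By Proposition 2.1.1, each member of $\mathcal N(\mathcal G)$ lies in some interval $[ab,T]$ with $T\in\mathsf T_{ab}$, so its weight is at least $M$. The indicator of $[ab,T]$ has norm $2^{(|T|-2)/2}$, and the last sum adds at most $M$ to each weight. The triangle inequality and Lemma 4.3.1 give
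$$\|w\|\le M\binom n2d+M\sqrt d\le Mn^2d/2. \qquad ∎$$

### 4.4 Formalization

**Theorem 4.4.1.** *Consider binary data, with sample cost measured at the uniform distribution.*

*i. For every directed MAG with $d\geq1$, the likelihood ratio statistic has sample cost between $c_0\sqrt d-1$ and $20\sqrt d$.*

*ii. Every such MAG has a consistent structural imset whose deviance, with the complete anchor, has sample cost at most $10n^2d$.*

*iii. For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and arbitrarily large directed MAGs with $d\ge2^{\gamma n}$ on which the deviance of every consistent imset, with every anchor, has sample cost at least $d^{1-\varepsilon}$.*

*Proof.* Parts (*i*) and (*ii*) follow from Lemmas 3.2.1, 3.2.2, and 4.3.2.

For (*iii*), recall that $L=r^r$, so
$$\frac{\log(L/6)}{\log(4\cdot8^rL)}\longrightarrow1\qquad\text{as }r\to\infty.$$
Fix $r$ for which this ratio is at least $1-\varepsilon/2$, and take a directed MAG that is Markov equivalent to $\mathcal F_{r,k}$. Lemma 4.2.1(*iv*) gives $d\ge L^k\ge2^{\gamma n}$ with $\gamma=(\log_2L)/(4L)$. It also gives $(L/6)^k\ge d^{1-\varepsilon/2}$. By Lemmas 3.2.1, 3.2.2, and 4.2.2, the sample cost is at least
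$$c_0\,d^{1-\varepsilon/2}/\sqrt{kL}-1 .$$
This exceeds $d^{1-\varepsilon}$ for all large $k$. ∎

The uniform distribution is not faithful to these graphs, but the lower bound does not depend on that. At any positive Markov measure $P$, define the sample cost using departures $h$ normal to the model and measured in the Fisher metric.

**Corollary 4.4.1.** *With the complete anchor, the graphs in Theorem 4.4.1(iii) can be chosen so that the bound holds at every Markov measure in some neighborhood of $P_0$.*

*Proof.* For consistent $u$, the function $P\mapsto u^\top m_P$ is non-negative and vanishes on the model. At a Markov measure its gradient vanishes, and its Hessian is positive semi-definite and annihilates the tangent space. Hence $D_N$ converges to $Q_h$, where $v$ now lists the eigenvalues of the Hessian on the normal space. If an eigenvalue is zero, the cost is infinite.

The consistent imsets with $\|w\|=1$ have compact closure. On this closure, $\min v/\|v\|$ is jointly continuous in $u$ and in $P$ near $P_0$. Lemma 4.2.2 therefore holds within a factor of two in a neighborhood that does not depend on $u$. The proof of the theorem now applies. ∎

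Every such neighborhood contains faithful measures. To see this, apply Meek's theorem [13] to the DAG with one binary latent parent for each bi-directed edge.

## 5.0 A Worked-out Example

Forest graphs are very large. For structural imsets, an exponential loss already appears in a simple bi-directed graph. This section uses the complete anchor.

For $k\ge2$, the *prism* consists of two bi-directed cliques $x_1,\dots,x_k$ and $y_1,\dots,y_k$ joined by the edges $x_j\leftrightarrow y_j$. Thus $n=2k$. Its non-*m*-connecting sets are its disconnected sets, which are those that meet both cliques and contain no pair $x_jy_j$. There are $d=3^k-2^{k+1}+1$ of them.

Let $u=\sum_i\lambda_iu_{\langle a_i,b_i|C_i\rangle}$ be consistent, with all $\lambda_i>0$. Every set in $[a_ib_i,a_ib_iC_i]$ has positive weight and is therefore disconnected. Hence each term is an *m*-separation and $|C_i|\le k-2$. Each of the $2^k-2$ disconnected sets of size $k$ receives weight only from terms for which it equals $a_ib_iC_i$. Writing $w_{\min}=\min_{\mathcal N(\mathcal G)}w$, we obtain
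$$\sum_{i:\,|C_i|=k-2}\lambda_i\ge(2^k-2)\,w_{\min}\ge2^{k-1}w_{\min}.\tag{5}$$

### 5.1 Binary Data

**Proposition 5.1.1.** *As $k\to\infty$, the least sample cost of a consistent structural imset for the prism is $\Theta(2^{n/4})$ times that of the likelihood ratio statistic.*

*Proof.* By (5),
$$\sum_Sw(S)2^{-|S|}\ge2^{k-1}w_{\min}\cdot\tfrac14\left(\tfrac32\right)^{k-2}.$$
Also $\sum_{S\in\mathcal N(\mathcal G)}4^{-|S|}\le(3/2)^k$. The Cauchy–Schwarz inequality gives $\|w\|/w_{\min}\ge6^{k/2}/18$.

Conversely, for each disconnected set of size $k$, take the imset that expresses the independence of its two components. The sum of these imsets is consistent and has $w(S)=2^{k-|S|}$ on $\mathcal N(\mathcal G)$. Thus $w_{\min}=1$ and
$$\|w\|^2\le\sum_s\binom ks2^s4^{k-s}=6^k.$$
By Lemma 3.2.2 the least cost is $\Theta(6^{k/2})$, while the likelihood ratio has cost $\Theta(3^{k/2})$. ∎

### 5.2 Gaussian Data and the BIC Penalty

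So far the threshold could be tuned to the imset. With the BIC penalty the loss can be much larger. For Gaussian data, $D_N=2Nu^\top m_{\hat P}$, where $\hat P$ is the unconstrained Gaussian fit. The prism has $k(k-1)$ missing edges, so the BIC threshold is $k(k-1)\log N$.

**Proposition 5.2.1.** *Draw $N\ge4n$ observations from any non-singular Gaussian measure that is Markov for the prism.*

*i. The exact BIC prefers the prism to the complete graph with probability at least $1-16/\log N$.*

*ii. The score of any consistent structural imset with the BIC penalty does so with probability at most $4k\,2^{-k/2}\sqrt{\log N}$.*

*In particular, the imset score needs $N\ge\exp\big(2^k/(64k^2)\big)$ to succeed with probability one half.*

*Proof.* (*i*): The model contains $(N-1)/N$ times the true covariance matrix. The likelihood ratio statistic is therefore at most $N(\mathrm{tr}\,A-\log\det A-n)$, where $(N-1)A$ is a standard Wishart matrix with $N-1$ degrees of freedom. We have $\mathbb E\,\mathrm{tr}A=n$, and $\det A$ is distributed as $\prod_{j=1}^n\big[\chi^2_{N-j}/(N-1)\big]$. By Jensen's inequality and $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$, the statistic has mean at most
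$$N\sum_{j=1}^n\log\frac{N-1}{N-j-2}\le n(n+3)\le8k^2 .$$
Markov's inequality and $k(k-1)\ge k^2/2$ prove the claim.

(*ii*): Let $\rho_i$ be the sample partial correlation of $a_i$ and $b_i$ given $C_i$. Then
$$D_N=-N\sum_i\lambda_i\log(1-\rho_i^2)\ge\sum_i\lambda_iN\rho_i^2.$$
The corresponding population partial correlation is zero. By [6], $\rho_i$ has density $(1-\rho^2)^{(\nu-2)/2}/\mathrm B(\frac12,\frac\nu2)$ with $\nu=N-|C_i|-2$. This density is at most $\sqrt{N/(2\pi)}$, so $\Pr(N\rho_i^2\le t)\le\sqrt t$.

Structural imsets have integer weights, so (5) gives $\Lambda=\sum_i\lambda_i\ge2^{k-1}$. Put $t=2k^2(\log N)/\Lambda$. If the prism is preferred, then $D_N\le t\Lambda/2$. The terms with $N\rho_i^2\le t$ then have total coefficient at least $\Lambda/2$. By Markov's inequality, this has probability at most $2\sqrt t\le4k\,2^{-k/2}\sqrt{\log N}$. ∎

Under the order $x_1,\dots,x_k,y_1,\dots,y_k$, the dominating DAG of the prism is complete, so the proposition applies to the score of [1]. The equality with the BIC stated in Theorem 6.1.1 of [1] therefore cannot be read as a finite-sample identity. The proposition does not conflict with the consistency of that score.

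## 6.0 Discussion and Future Work

### 6.1 Discussion

At the uniform distribution, matching the limit law of the likelihood ratio requires equal weights on the non-*m*-connecting sets. Consistency can instead force a single pair to have $d^{1-\varepsilon}$ times the smallest weight. The resulting sample cost is nearly the square of that of the likelihood ratio, and Lemma 4.3.2 shows that it need never be worse, apart from a factor $O(n^2)$.

Theorem 4.4.1 has three limitations:

- It is local: the graph is fixed while $N\to\infty$, and the upper bound is proved only at the uniform distribution.
- It is a worst-case statement. Whenever the unadjusted imset is consistent, as for the simple MAGs of [9], nothing is lost at the uniform distribution.
- It concerns linear scores. The maximum of the unadjusted deviance and a sufficiently small multiple of a consistent deviance has the limit law of the likelihood ratio at $P_0$. That statistic does not come from a single factorization.

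### 6.2 Future Work

- What is the worst-case exponent for bi-directed graphs? For structural imsets, Proposition 5.1.1 shows that it is at least $\log6/\log9\approx0.815$.
- What is the smallest graph on which every consistent imset loses a substantial constant factor?
- Can a non-linear function of marginal entropies match the likelihood ratio at every positive point of the model?
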